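\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}

\title{Tight Approximation of Connected $k$-Median\\ on Planar and Topological-Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{connected $k$-median} with overlapping clusters, $n$ points of a metric space must be covered by at most $k$ clusters, each connected in a separately given graph $G$. The cost is the total distance from the members of the clusters to their centers. Chatterjee, Rezvan and Vakilian gave an $O(\log^2 n)$-approximation when the centers are prescribed, and the same ratio with $O(k\log n)$ centers when they are not. They suggested that $O(\log n)$ might be attainable for prescribed centers on minor-closed graph classes.

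We give a randomized $O(\log\log k)$-approximation on every graph class that excludes a topological minor. This includes planar graphs and all proper minor-closed classes, with no bound on the degrees. The result holds for both versions and every metric, and the algorithm never opens more than $k$ centers. The ratio is optimal up to a constant factor, even on graphs of treewidth two, unless NP has randomized quasi-polynomial-time algorithms. On arbitrary graphs, the same rounding achieves $O(\log^2 n)$ without extra centers.
\end{abstract}

\tableofcontents

\section{Introduction}

The $k$-median objective judges a clustering only by the distances from points to their centers. Often the points also carry an adjacency relation that the clusters must respect. The \emph{connected $k$-median} problem models this with a metric $d$ and a graph $G$ on the same set $V$ of $n$ points, and requires each cluster to be connected in $G$. No relation between $d$ and $G$ is assumed.

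We consider the \emph{overlapping} variant, in which a vertex may join several clusters and pays in each of them. With disjoint clusters, no $O(n^{1-\varepsilon})$-approximation exists unless $\mathrm{P}=\mathrm{NP}$~\cite{eube}. The problem has an \emph{assignment version}, where the centers are part of the input, and a \emph{general version}, where the algorithm chooses them.

A main application is districting~\cite{validi}. There $G$ is the adjacency graph of a map. It is planar, but its degrees need not be bounded, and the metric may come from attributes that have nothing to do with the map.

Eube et al.~\cite{eube} gave ratios $O(k\log n)$ and $O(k^2\log n)$ for the two versions, and noted that these become $O(k)$ and $O(k^2)$ on planar graphs. On arbitrary graphs they proved $\Omega(\log n)$-hardness, already for $k=2$. Chatterjee, Rezvan and Vakilian~\cite{crv} used a configuration LP to obtain $O(\log^2 n)$ for the assignment version, and the same ratio with $O(k\log n)$ centers for the general version. They asked for a polylogarithmic ratio with $k$ centers and for better guarantees on minor-closed classes. Their rounding loses a factor $\log n$, so even an exact solution of their LP would give only $O(\log n)$.

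\subparagraph{Our contributions.}
We determine the approximability of both versions on planar graphs and on much larger classes.
\begin{itemize}
\item \textbf{Assignment version.} If $G$ excludes a fixed topological minor, we obtain ratio $O(\log\log k)$, independently of $n$ and of the degrees of $G$.
\item \textbf{General version.} We obtain the same ratio with at most $k$ centers.
\item \textbf{Hardness.} Both versions are $\Omega(\log\log n)$-hard, and hence $\Omega(\log\log k)$-hard, on graphs of treewidth two and maximum degree three.
\end{itemize}
Thus the best ratio is $\Theta(\log\log k)$ on every proper minor-closed class that contains the series-parallel graphs. For planar graphs the comparison is as follows.
\begin{center}
\begin{tabular}{lll}
 & Assignment version & General version\\\hline
Eube et al.~\cite{eube} & $O(k)$ & $O(k^2)$\\
Chatterjee et al.~\cite{crv} & $O(\log^2 n)$ & $O(\log^2 n)$ with $O(k\log n)$ centers\\
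This paper & $\Theta(\log\log k)$ & $\Theta(\log\log k)$
\end{tabular}
\end{center}
As a by-product, on any graph of maximum degree $\Delta$ we get ratio $O(\log n\,(\log\Delta+\log\log k))$ with at most $k$ centers. This implies both main theorems of~\cite{crv}. We do not claim that this last bound is tight.

\subsection{Technical Overview}

We start from the configuration LP of~\cite{crv}. A prize-collecting Steiner tree oracle solves it within a constant factor on our graph classes, without exceeding the budget of $k$ centers.

We then sample configurations at rate $O(\log\log k)$. Each vertex is missed with probability $1/\mathrm{polylog}\,k$. A missed vertex follows a precomputed \emph{repair walk} until it meets a cluster with an acceptable center. Since repairs are rare, we can lose polylogarithmic factors in $k$ when designing the walks. In particular, we may define ``acceptable'' through a random hierarchical partition of the centers.

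There are two obstacles. First, acceptability is not symmetric: a cluster that suits $u$ may not suit its neighbor $v$. We group the vertices into classes so that, within a class, every vertex is likely to be covered by a cluster that suits all the others. Each unit of LP cost pays for only $O(\log^2 k)$ classes.

Second, an expensive vertex of high degree may lie on many repair walks, and then some walk almost surely uses it. Here we use the excluded topological minor. Roughly, either the fractional paths out of a region spread over many boundary vertices, and sparsity limits how many regions are charged to each of them, or the paths concentrate on one vertex. In the latter case the sample is likely to cover that vertex, and the walks stop there.

For the general version we first select at most $2k$ provisional centers. After rounding, we remove the surplus by merging clusters along pieces of configurations.

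The lower bound nests $2^{O(t)}$ levels of a set cover instance with gap $t$. The set system is encoded in the metric, which allows the graph to be series-parallel. In the satisfiable case one family of paths serves all levels. Otherwise new paths are needed throughout the levels.

\subsection{Related Work}

\subparagraph*{Connected clustering.}
Ge et al.~\cite{ge} introduced connected $k$-center, and Drexler et al.~\cite{drexler} gave approximation algorithms for it. Eube and R\"oglin~\cite{er} gave exact algorithms for \emph{disjoint} connected clustering on graphs of bounded treewidth. Our lower bound shows that overlapping clusters behave very differently on these graphs. The closest works to ours are~\cite{eube,crv}.

\subparagraph*{Node-weighted network design.}
Our oracle and our repair walks use moat growing and reverse deletion~\cite{gw}, which Demaine, Hajiaghayi and Klein~\cite{dhk} analyzed for node weights in minor-free graphs. The oracle follows the planar algorithm of Byrka, Lewandowski and Moldenhauer~\cite{blm}; we give an analysis for our larger classes. Koutsoutis et al.~\cite{klly} combine sampling with repair by paths to obtain a logarithmic ratio for node-weighted Steiner tree. Mild oversampling followed by repair also underlies the $\varepsilon$-nets of Aronov, Ezra and Sharir~\cite{aes}.

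\subparagraph*{Other tools.}
We select provisional centers by filtering, as in~\cite{cgts} and, for connected clusters, in~\cite{eube}. The random hierarchy is that of Fakcharoenphol, Rao and Talwar~\cite{frt}. Repeating a set cover instance over many scales is the strategy that Chuzhoy, Gupta, Naor and Sinha~\cite{cgns} used for priority Steiner tree. Our set system is built from known ingredients~\cite{ly,raz,fhks,ckn}.

\section{Preliminaries and Problem Statement}

\subparagraph*{Problem Statement.}
The input is a rational metric $d$ on a set $V$ of size $n$, a connected graph $G=(V,E)$, and an integer $k$. A vertex set is \emph{connected} if it induces a connected subgraph of $G$. A solution consists of a set $C\subseteq V$ with $|C|\le k$ and connected sets $S_c\ni c$, for $c\in C$, whose union is $V$. Its cost is
\[
\sum_{c\in C}\sum_{v\in S_c}d(v,c).
\]
In the assignment version $C$ is given, and in the general version it is not. We write $\OPT$ for the minimum cost. We assume $\OPT>0$, since otherwise every vertex is a center.

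For a function $w$ on $V$ we write $w(T)=\sum_{a\in T}w(a)$. We use $\log$ for the binary logarithm. We put $\Lambda=\log(4k)$, and in upper bounds $\log\log k$ stands for $\log\Lambda\ge1$.

\subparagraph*{Our Results.}

\begin{theorem}\label{thm:assign}
The assignment version has a randomized polynomial-time algorithm whose expected approximation ratio is
\begin{itemize}
\item[(a)] $O(h^6(\log h+\log\log k))$ if $G$ contains no subdivision of $K_h$, and
\item[(b)] $O(\log n\,(\log\Delta+\log\log k))$ if $G$ has maximum degree $\Delta$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:general}
The general version has a randomized polynomial-time algorithm that always opens at most $k$ centers and achieves both ratios of Theorem~\ref{thm:assign}.
\end{theorem}

\begin{theorem}\label{thm:hard}
Restrict either version to ultrametrics and to graphs of treewidth at most two and maximum degree three. Approximation within any constant is NP-hard. Moreover, for some constant $c_0>0$, there is no polynomial-time $(c_0\log\log n)$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$. For randomized algorithms the same holds with $\mathrm{BPTIME}$ in place of $\mathrm{DTIME}$.
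\end{theorem}

The analysis of our algorithms uses one property of $G$.

\begin{definition}\label{def:sparse}
Let $\beta,\gamma\ge1$ be integers. Consider pairwise disjoint connected sets, called \emph{regions}, and some vertices outside them, called \emph{hubs}. A \emph{contact} is a pair of a region and a hub adjacent to it. The graph is \emph{$(\beta,\gamma)$-sparse} if every such choice has at most $\beta\cdot\#\text{regions}+\gamma\cdot\#\text{hubs}$ contacts.
\end{definition}

The property passes to subgraphs. Graphs of maximum degree $\Delta$ are $(1,\Delta)$-sparse. Planar graphs are $(2,2)$-sparse, because the contacts form a bipartite minor. The following lemma is proved in Appendix~\ref{app:sparse}.

\begin{lemma}\label{lem:sparse}
A graph with no subdivision of $K_h$ is $(h,O(h^5))$-sparse.
\end{lemma}

\begin{remark}
The output of our algorithms is feasible for any values of $\beta$ and $\gamma$. We may try all values up to $n$ and keep the cheapest result, so $h$ need not be known. Taking the best of $O(\log n)$ independent runs gives the stated ratios with high probability.
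\end{remark}

\section{Assignment Version}

This section proves Theorem~\ref{thm:assign}. We state the LP and the rounding theorem in a form that also serves the general version. Throughout, $G$ is $(\beta,\gamma)$-sparse.

\subsection{Configuration LP}

We guess the largest distance $B\le\OPT$ paid by a vertex in an optimal solution. There are at most $n^2$ candidates. A \emph{configuration} $j$ consists of a center $c_j$ and a connected set $T_j\ni c_j$ whose vertices are all within distance $B$ of $c_j$. In the assignment version we require $c_j\in C$. Let $\cost(j)=\sum_{a\in T_j}d(a,c_j)$. Apart from the restriction by $B$, the following is the budgeted LP of~\cite{crv}:
\begin{equation}\label{eq:lp}
\min\ \cost(y)=\sum_j y_j\cost(j)\quad\text{s.t.}\quad
\sum_{j:\,v\in T_j}y_j\ge1\ \ (v\in V),\qquad \sum_jy_j\le k,\qquad y\ge0.
\end{equation}
An optimal clustering gives a feasible solution of value $\OPT$. The \emph{mass} of a family of configurations is the sum of its $y$-values.

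\subsection{The Oracle: Prize-Collecting Connected Set}

\begin{definition}
A \emph{$\rho$-oracle} receives a connected graph, a root $c$, vertex weights $w\ge0$ with $w(c)=0$, and vertex prizes $\alpha\ge0$. It returns a connected set $T\ni c$ such that
\[
\alpha(T)-w(T)/\rho\ \ge\ \alpha(T')-w(T')\qquad\text{for every connected }T'\ni c.
\]
\end{definition}

This is the Lagrangian-multiplier-preserving guarantee for node-weighted prize-collecting Steiner tree, written in terms of collected prizes. K\"onemann, Sadeghian and Sanit\`a~\cite{kss} give a polynomial-time $O(\log n)$-oracle for all graphs.

\begin{lemma}\label{lem:oracle}
There is a polynomial-time $(\beta+6\gamma)$-oracle for $(\beta,\gamma)$-sparse graphs.
\end{lemma}

The proof is in Appendix~\ref{app:oracle}. It uses a counting lemma that we also need for rounding.

\begin{lemma}\label{lem:count}
Let $H_1\subseteq\dots\subseteq H_q$ be induced subgraphs of a graph, all containing a vertex set $Z$. Let $s_i,t_i$ be connected in $H_i$. Let $Y$ be a set of vertices outside $Z$. Suppose each vertex of $Y$ has a neighbor in $Z$ and, for some $i$, lies on every $s_i$--$t_i$ path of $H_i$. Then $|Y|\le3(|Z|+q)$.
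\end{lemma}

\begin{proof}
Start with $J_0=Z$. In step $i$, contract in $H_i$ the components induced by $J_{i-1}$, and take an $s_i$--$t_i$ path with the fewest edges. Add its uncontracted vertices to obtain $J_i$. Then $J_i$ contains an $s_i$--$t_i$ path of $H_i$, so $Y\subseteq J_q$.

Any node is adjacent to at most three vertices of a shortest path. So if step $i$ adds $m_i$ vertices of $Y$, it merges at least $m_i/3$ components that meet $Z$ into one. The number of such components starts at no more than $|Z|$ and never grows. Hence $\sum_i(m_i/3-1)\le|Z|$.
\end{proof}

\subsection{Computing an Approximate Solution of the Configuration LP}

\begin{lemma}\label{lem:solve}
Given a polynomial-time $\rho$-oracle for the connected subgraphs of $G$, we can find in polynomial time a feasible solution $y$ of~\eqref{eq:lp} with polynomial support and $\cost(y)\le2\rho\,\OPT$.
\end{lemma}

\begin{proof}
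Guess a power of two $\tau\in(\OPT,2\OPT]$, and run the ellipsoid method on the system
\[
\alpha\ge0,\quad\lambda\ge0,\qquad \alpha(V)-k\lambda\ge\tau,\qquad
\alpha(T_j)-\lambda\le\cost(j)/\rho\quad\text{for all }j.
\]
Suppose the current point satisfies the first three conditions. For each allowed center $c$, call the oracle with weights $d(\cdot,c)$ on the component of $c$ in the subgraph induced by $\{a:d(a,c)\le B\}$. If no returned set violates the last condition, then $\alpha(T_j)-\lambda\le\cost(j)$ for all $j$. This would be a feasible dual solution of~\eqref{eq:lp} with value above $\OPT$, which is impossible.

So we always find a violated inequality, and the method ends with polynomially many inequalities that are jointly infeasible. By duality, the corresponding configurations support a feasible solution of cost at most $\rho\tau$.
\end{proof}

\subsection{Repair Walks}

The next lemma is the part of the rounding that uses sparsity. It concerns vertex weights $\omega\ge0$ and a linearly ordered set $X\subseteq V$ of \emph{terminals}. Each terminal $v$ has the following data.
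\begin{itemize}
\item A set $\Sigma_v\not\ni v$ of \emph{safe} vertices. If $u$ precedes $v$, then $\Sigma_u\cup\{u\}\subseteq\Sigma_v$.
\item An explicit probability distribution on paths that start at $v$ and end at their first vertex in $\Sigma_v$.
\end{itemize}
Let $x_v(a)$ be the probability that $a$ is a nonfinal vertex of this path, and let $x(a)=\max_vx_v(a)$. Call $a$ \emph{heavy for $v$} if $x_v(a)\ge1/(2\beta)$. Write $\langle\omega,x\rangle=\sum_a\omega(a)x(a)$.

\begin{lemma}\label{lem:repair}
In polynomial time we can compute a walk $P_v$ from each terminal $v$ to $\Sigma_v$, with the following property. Let $K_v\supseteq\Sigma_v$ be random sets that increase along the order of $X$. Suppose that $\Pr[a\notin K_v]\le\varepsilon$ whenever $a\in X$ or $a$ is heavy for $v$. Let $U$ be the set of vertices that some $P_v$ visits before its first vertex in $K_v$. Then
\[
\E[\omega(U)]=O(\varepsilon(\beta+\gamma))\cdot\langle\omega,x\rangle.
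\]
\end{lemma}

\begin{proof}
\emph{Step 1: growth.}
At time zero all terminals are \emph{bought} and \emph{alive}. A \emph{moat} is a component induced by the bought vertices. A terminal $v$ with moat $M$ dies as soon as one of these rules applies.
\begin{itemize}
\item[(a)] Some $s\in\Sigma_v$ is equal or adjacent to a vertex $b\in M$. We record the \emph{demand} $(v,b)$.
\item[(b)] Some unbought vertex $a$ that is heavy for $v$ is adjacent both to a vertex $b\in M$ and to a vertex $b'$ in the moat of an earlier terminal $v'$. We record the demands $(v,b)$ and $(v',b')$.
\end{itemize}
A moat is \emph{active} if it contains an alive terminal. By (a), it then contains exactly one. Each unbought vertex adjacent to at least one active moat is charged at rate one, regardless of how many it touches. A vertex $a$ is bought when its charge reaches $\omega(a)$. We handle simultaneous events one at a time, deaths first, and stop when all terminals are dead.

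Let $\tau_v$ be the time at which $v$ dies, and let $N(\theta)$ be the number of active moats at time $\theta$. Put $\tau=\sum_v\tau_v=\int N(\theta)\,d\theta$. We claim that
\begin{equation}\label{eq:time}
\tau\le2(\gamma+1)\langle\omega,x\rangle.
\end{equation}
Fix a time $\theta$ at which no event occurs. Take the active moats as regions and the vertices being charged as hubs. By Definition~\ref{def:sparse} and Hall's theorem, we can assign each contact to one of its two members so that a moat receives at most $\beta$ contacts and a hub at most $\gamma$.

Let $v$ be alive, with moat $M$. Each of its paths leaves $M$ through a hub, and that hub is not safe by (a). So the values $x_v(a)$ over the contacts of $M$ sum to at least one. Discard the contacts assigned to $M$ whose hub is not heavy for $v$. This loses at most $1/2$. By (b), a hub is heavy for the alive terminal of at most one adjacent moat, so it keeps at most $\gamma+1$ contacts. Therefore
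\[
N(\theta)/2\le(\gamma+1)\sum_{a\text{ charged at }\theta}x(a).
\]
Each $a$ is charged for at most $\omega(a)$ units of time, and integrating gives~\eqref{eq:time}.

\smallskip\noindent\emph{Step 2: pruning.}
Call a demand \emph{satisfied} if its ends are joined by a path of undeleted vertices that were bought before the demand was recorded. Initially all demands are satisfied. Go through the bought nonterminals in reverse order of purchase, and delete each one whose removal keeps all demands satisfied.

Fix $\theta$ again and contract the moats of time $\theta$. At most $2N(\theta)$ demands are recorded later. For the $i$-th of them, let $H_i$ be induced by the contracted moats and the retained vertices bought between $\theta$ and its recording. Every retained vertex bought after $\theta$ lies, for some $i$, on all paths of $H_i$ between the ends of demand $i$. Indeed, this held when we tried to delete it, and later deletions only remove paths.

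Apply Lemma~\ref{lem:count} with $Z$ the set of active moats. It shows that at most $9N(\theta)$ retained vertices are being charged at time $\theta$. So the retained nonterminals have total weight at most $9\tau$.

\smallskip\noindent\emph{Step 3: a forest of small weighted degree.}
Insert the retained vertices in order of purchase, terminals first, and join each by one edge to every adjacent component. In the resulting forest, the path of a demand uses only vertices bought before it was recorded. Let $F$ be the union of these paths. It contains all terminals, and each of its trees contains a terminal.

A nonterminal $a$ with $\omega(a)>\theta$ is bought after time $\theta$, so it lies only on paths of demands recorded after $\theta$. Those paths form a forest with at most $4N(\theta)$ leaves. Hence the sum of $(\deg_F(a)-2)^+$ over such vertices is at most $4N(\theta)$. Integrating and using Step~2, we get
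\[
\sum_{a\in F\setminus X}\omega(a)\deg_F(a)\le18\tau+4\tau.
\]

Now consider each tree of $F$ and the rule by which its first terminal died. For rule (a) with $s\ne b$, attach a new copy of $s$ to $b$. For rule (b), group the trees by the vertex $a$. For each group, create one new copy of $a$ and join it to the vertex $b$ of every tree in the group. Also join it to the vertex $b'$ recorded by the earliest of their first terminals.

Each tree of type (b) now points, through a copy, to a tree with an earlier first terminal. So the resulting graph $F'$ is a forest. The first terminal of each component of $F'$ died by rule (a). Hence the component contains a node that is safe for all its terminals. The vertices $b,b'$ recorded by $v$ are terminals or have weight at most $\tau_v$. Thus
\begin{equation}\label{eq:deg}
\sum_{a\in F\setminus X}\omega(a)\deg_{F'}(a)\le24\tau.
\end{equation}

\smallskip\noindent\emph{Step 4: the walks.}
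In each component of $F'$, fix a cyclic tour that traverses every edge once in each direction. The walk $P_v$ follows the tour from an occurrence of $v$ to the next vertex of $\Sigma_v$. Say that a node of $F'$ is \emph{used} if some $P_v$ visits it before reaching $K_v$. There are four kinds of nodes.

A used terminal is missing from the smallest of the sets $K_v$, which has probability at most $\varepsilon$. Also $\omega(X)\le\langle\omega,x\rangle$, since $x=1$ on $X$.

The tour arrives $\deg_{F'}(a)$ times at a node $a\in F\setminus X$. A walk that uses a given arrival also uses the last terminal before that arrival. So $a$ is used with probability at most $\varepsilon\deg_{F'}(a)$.

A copy made for rule (a) is safe for its whole component, and is never used.

Finally, consider a copy of $a$ made for rule (b), and let $v_0$ be the earliest first terminal in its group. Suppose $P_v$ uses the copy. If the first arrival of $P_v$ is from $b'$, then the last terminal before that arrival is used. Otherwise the tree of $v$ points to the copy, directly or indirectly. Then $v$ is no earlier than $v_0$, so $a\notin K_{v_0}$. Since $a$ is heavy for $v_0$, the copy is used with probability at most $2\varepsilon$. These copies have total weight at most $2\beta\langle\omega,x\rangle$.

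Summing over the four kinds, with \eqref{eq:time} and \eqref{eq:deg}, proves the lemma.
\end{proof}

\subsection{Rounding the Configuration LP}

Fix $\eta=1/32$ and a feasible solution $y$ with polynomial support. For each vertex $v$, let $\cU_v$ be a family of mass exactly one, consisting of the configurations that contain $v$ and have the closest centers. This requires splitting at most one configuration into two copies per vertex. Define
\[
r_v=\frac1\eta\sum_{j\in\cU_v}y_j\,d(v,c_j),\qquad
w_j(a)=\max\{d(a,c_j),r_a\},\qquad W=\sum_jy_j\,w_j(T_j).
\]
Call $j\in\cU_v$ \emph{near} $v$ if $d(v,c_j)\le r_v$. By Markov's inequality, the rest of $\cU_v$ has mass at most $\eta$. The average distance over $\cU_v$ is at most the average over all configurations containing $v$. Hence
\begin{equation}\label{eq:W}
\sum_vr_v\le W\le(1+1/\eta)\cost(y).
\end{equation}
In the assignment version we reset $r_c=0$ for $c\in C$ before defining $w_j$ and $W$. This preserves~\eqref{eq:W}.

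\begin{definition}
An \emph{anchoring} consists of a set $R$ of at most $2k$ \emph{anchors}, a \emph{head} $o_j\in T_j$ for each configuration, and a family $\cG_v$ for each $v\notin R$, subject to two conditions.
\begin{itemize}
\item[(A1)] $w_j(o_j)\le2w_j(a)$ for all $j$ and all $a\in T_j$.
\item[(A2)] For $v\notin R$ we have $r_v>0$, and $\cG_v$ has mass at least $\eta$. Each $j\in\cG_v$ satisfies $v\in T_j$, $d(v,o_j)\le2r_v$ and $r_{o_j}\le r_v$. If $o_j\notin R$, then $r_{o_j}\le r_v/2$.
\end{itemize}
\end{definition}

The \emph{price} of putting a vertex $a$ in the cluster of an anchor $u$ is $p(a,u)=d(a,u)+r_u$. The term $r_u$ will pay for closing centers in Section~\ref{sec:general}. Our sampling rate is
\[
t=\frac{4\beta}{\eta}\ln\bigl((\beta+\gamma)\Lambda^3\bigr).
\]

\begin{theorem}\label{thm:round}
Given an anchoring, a randomized polynomial-time algorithm computes connected sets $S_u\ni u$, for $u\in R$, and a map $f:V\to R$ with $v\in S_{f(v)}$ for all $v$. The total price $\Psi=\sum_{u\in R}\sum_{a\in S_u}p(a,u)$ and the map $f$ satisfy
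\[
\E[\Psi]=O(tW),\qquad \E[p(v,f(v))]=O(r_v)\quad\text{for all }v\in V.
\]
\end{theorem}

We use the hierarchy of~\cite{frt} in a form that applies to sets. Appendix~\ref{app:frt} gives the short proof.

\begin{lemma}\label{lem:frt}
For a finite metric space $R$, we can sample in polynomial time a laminar family of \emph{cells}, including $R$ and all singletons, with the following property. For each nonempty $A\subseteq R$, the smallest cell $[A]$ containing $A$ satisfies $\E[\diam[A]]=O(\log(2|R|))\cdot\diam A$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
\emph{Step 1: acceptable centers.}
Put $A_u=\{u\}$ for $u\in R$, and $A_v=\bigcup_{j\in\cG_v}A_{o_j}$ for $v\notin R$. By (A2) this recursion is well founded, and induction gives
\begin{equation}\label{eq:reach}
d(v,u)\le4r_v\quad\text{and}\quad r_u\le r_v\qquad\text{for }u\in A_v.
\end{equation}
Apply Lemma~\ref{lem:frt} to $R$ with the metric $d(u,u')+|r_u-r_{u'}|$. All diameters below refer to this metric, in which $p(a,\cdot)$ is $1$-Lipschitz. Let $Q_v=[A_v]$. We will ensure that $f(v)\in Q_v$.

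Order $V$ by increasing $|Q_v|$. Break ties by placing anchors first, and then by increasing $r_v$. Let
\[
\Sigma_v=\{a:\ a\text{ precedes }v\text{ and }Q_a\subseteq Q_v\}.
\]
A configuration is \emph{available} to $v$ if its head is in $\Sigma_v$. By (A2), all of $\cG_v$ is available to $v$.

\smallskip\noindent\emph{Step 2: classes.}
The \emph{rank} of a cell $Q$ is $\lfloor\log|Q|\rfloor$. Group the cells by the largest cell of the same rank that contains them. Two cells in one group are too large to be disjoint, so each group is a chain under inclusion.

Fix a chain and consider the nonanchors $v$ with $Q_v$ in it. Their sets $\Sigma_v$ increase along the order, and each contains all earlier such vertices. We can therefore lay out the configurations available to them as consecutive segments of $[0,k]$, with lengths $y_j$, so that those available to $v$ fill a prefix $[0,b_v]$.

Let $a_v>0$ be a point before which exactly $\eta/2$ of the mass of $\cG_v$ lies. At least $\eta/2$ of that mass lies in $[a_v,b_v]$. Take the largest integer $i$ such that $[a_v,b_v]$ contains a multiple $m$ of $2^i$. Then $\eta/2\le2^i\le k$, the multiple is odd and unique, and
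\[
[a_v,b_v]\subseteq(m-2^i,m+2^i).
\]
A \emph{class} consists of the nonanchors with the same chain and the same $m$. The interval on the right is its \emph{window}.

Let $y_j^X$ be the length of the segment of $j$ inside the window of class $X$, or zero if $j$ has no segment for that chain. Windows with the same $i$ are disjoint. A configuration appears in at most one chain per rank, because that chain has a cell containing $Q_{o_j}$. Hence
\begin{equation}\label{eq:overlap}
\sum_Xy_j^X=O(\Lambda^2)\,y_j.
\end{equation}

For $v$ in a class $X$, define a random path as follows. Choose a uniform point among those of $[a_v,b_v]$ covered by $\cG_v$, and let $j$ be its configuration. Take a fixed path from $v$ to $o_j$ inside $T_j$, and cut it at its first vertex in $\Sigma_v$. Define
\[
\omega_X(a)=\max\{p(a,u):\ v\in X,\ a\notin\Sigma_v,\ u\in Q_v\},
\]
where an empty maximum is zero. Apply Lemma~\ref{lem:repair} to each class to obtain the walks $P_v$. Write $x_X$ for the function $x$ of that lemma.

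\smallskip\noindent\emph{Step 3: the algorithm.}
Sample each configuration $j$ with probability $1-e^{-ty_j}$, independently of the others and of the hierarchy. Start with $S_u=\{u\}$ and process the vertices in order.
\begin{itemize}
\item If $v\in R$, set $f(v)=v$.
\item Otherwise, if $\cG_v$ has a sampled member, let $j$ be the one of smallest index and set $f(v)=f(o_j)$.
\item Otherwise call $v$ \emph{missed}. Follow $P_v$ to the first vertex that lies in some $S_u$ with $u\in Q_v$. Add the preceding vertices of the walk to $S_u$, and set $f(v)=u$.
\end{itemize}
In all three cases, then add to $S_{f(v)}$ every sampled $T_j$ whose head is $v$.

By induction, the clusters stay connected, and $v\in S_{f(v)}$ with $f(v)\in Q_v$. In particular, a walk stops at the latest when it reaches $\Sigma_v$.

\smallskip\noindent\emph{Step 4: the price of the sample.}
Starting from $v=v_0$, follow the heads chosen in the second case until reaching a vertex $v_i$ that is an anchor or is missed. This sequence does not depend on the hierarchy. We have $f(v)=f(v_i)$ and $A_{v_i}\subseteq A_v$, so \eqref{eq:reach} gives
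\[
p(v,f(v))\le5r_v+\mathbf 1[v_i\text{ is missed}]\cdot\diam Q_{v_i}.
\]
Reveal the sample along the sequence, inspecting each family in order of index up to its first sampled member. Let $\sigma$ be the number of distinct sampled configurations revealed, and $\mu$ the mass of the distinct unsampled ones. Revealing a new configuration $j$ multiplies $2^{-\sigma}e^{t\mu/2}$ by an expected factor $(1-z^2)/2+z\le1$, where $z=e^{-ty_j/2}$. So at the end $\E[2^{-\sigma}e^{t\mu/2}]\le1$.

If $v_i$ is missed, then $\sigma\le i$, $\mu\ge\eta$ and $r_{v_i}\le2^{-i}r_v$. Therefore
\[
\E\bigl[\mathbf 1[v_i\text{ is missed}]\cdot r_{v_i}\bigr]\le e^{-t\eta/2}r_v.
\]
With Lemma~\ref{lem:frt} and \eqref{eq:reach}, we get $\E[p(v,f(v))]\le5r_v+O(\Lambda e^{-t\eta/2})r_v=O(r_v)$.

The same bound holds conditioned on any one configuration being sampled: treat it as revealed in advance and omit it from $\sigma$. For $a\in T_j$ we have
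\[
p(a,f(o_j))\le d(a,c_j)+d(c_j,o_j)+p(o_j,f(o_j)).
\]
By (A1), the right side has expectation $O(w_j(a))$ given that $j$ is sampled. Since $j$ is sampled with probability at most $ty_j$, the sampled configurations have expected total price $O(tW)$.

\smallskip\noindent\emph{Step 5: the price of the repairs.}
Fix the hierarchy and a class $X$. Let $K_v$ be the union of $\Sigma_v$ and all sampled configurations available to $v$. These sets increase along $X$. When $v$ is processed, each vertex of $K_v$ lies in a cluster with center in $Q_v$, so the walk stops no later than on reaching $K_v$. A vertex added by a walk of $X$ stops all later walks of $X$. Hence the repairs of $X$ have price at most $\omega_X(U)$, with $U$ as in Lemma~\ref{lem:repair}.

If $u,v\in X$, then $a_u\le m\le b_v$. So the configurations that contain $u$ and are available to $v$ have mass at least $\eta/2$. If $a$ is heavy for $v$, the configurations that contain $a$ and are available to $v$ have mass at least $\eta/(4\beta)$. Lemma~\ref{lem:repair} therefore applies with
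\[
\varepsilon=e^{-t\eta/(4\beta)}=\frac1{(\beta+\gamma)\Lambda^3}.
\]

It remains to bound $\langle\omega_X,x_X\rangle$. For $a\in T_j$, let $\delta_j(a)=5r_a+\diam[A_a\cup A_{o_j}]$. By (A1), \eqref{eq:reach} and Lemma~\ref{lem:frt}, we have $\E[\delta_j(a)]=O(\Lambda)w_j(a)$.

Suppose $a$ is a nonfinal vertex of the path chosen in $T_j$ for some terminal of $X$. We claim that $\omega_X(a)\le\delta_j(a)$. Let $v$ be the last terminal of $X$ with $a\notin\Sigma_v$. This terminal attains the maximum in $\omega_X(a)$, and $j$ is available to it. The cells $Q_v$ and $Q=[A_a\cup A_{o_j}]$ both contain $Q_{o_j}$, so they are nested. If $Q\subsetneq Q_v$, then $Q_a\subsetneq Q_v$ and thus $a\in\Sigma_v$, a contradiction. So $Q_v\subseteq Q$, and the claim follows from~\eqref{eq:reach}.

Each terminal of $X$ chooses $j$ with probability at most $2y_j^X/\eta$. It follows that
\[
\langle\omega_X,x_X\rangle\le\frac2\eta\sum_jy_j^X\,\delta_j(T_j).
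\]
By \eqref{eq:overlap}, the sum over all classes has expectation $O(\Lambda^3W)$. So the repairs have expected price $O(\varepsilon(\beta+\gamma)\Lambda^3W)=O(W)$. The initial singletons have price at most $W$ by~\eqref{eq:W}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:assign}}

\begin{proof}
Compute $y$ by Lemma~\ref{lem:solve}. Let $R=C$ and $o_j=c_j$, and let $\cG_v$ consist of the configurations near $v$. Since $r_c=0$ for $c\in C$, this is an anchoring. Theorem~\ref{thm:round} and \eqref{eq:W} give a solution of expected cost $O(\rho t)\,\OPT$.

For (a), Lemmas~\ref{lem:sparse} and~\ref{lem:oracle} give $\rho=O(h^5)$ and $t=O(h(\log h+\log\log k))$. For (b), take $(\beta,\gamma)=(1,\Delta)$ and the oracle of~\cite{kss}.
\end{proof}

\section{General Version}\label{sec:general}

To prove Theorem~\ref{thm:general}, we construct an anchoring from the LP solution, round it, and close the surplus anchors.

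\subsection{Choosing the Anchors}

Let $\prec$ order the vertices by increasing $r_v$, with ties broken arbitrarily. Let $\prec_j$ order them by increasing $w_j$, with ties broken by $\prec$. If $j$ is near $v$ and $u\prec_jv$, then $r_u\le w_j(u)\le w_j(v)=r_v$, and it follows that $u\prec v$.

Scan the vertices in the order $\prec$. Let $\cG_v$ consist of the configurations $j$ near $v$ that belong to $\cU_u$ for some anchor $u\prec_jv$. All such $u$ have already been scanned. Make $v$ an anchor if $\cG_v$ has mass less than $\eta$.

Afterwards, define the head of $j$ to be the $\prec_j$-first anchor in $T_j$, provided there is one and its weight is at most $2\min_{a\in T_j}w_j(a)$. Otherwise the head is the $\prec_j$-first vertex of $T_j$. Let $L_j$ be the set $\{u\in R:j\in\cU_u\}$ without its $\prec_j$-first element, if it has one.

\begin{lemma}\label{lem:anchors}
This construction is an anchoring. Moreover,
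\[
\sum_jy_j|L_j|\ge|R|-k,\qquad \sum_{j:\,u\in L_j}y_j\le2\eta\quad\text{for each }u\in R.
\]
\end{lemma}

\begin{proof}
The first inequality holds because each $\cU_u$ has mass one and the total mass is at most $k$. If $u\in L_j$, then $j\in\cG_u$ or $j$ is not near $u$, which gives the second. Together they imply $|R|\le k/(1-2\eta)\le2k$.

Condition (A1) holds by the choice of heads. If $r_v=0$, then $\cG_v$ is empty and $v$ is an anchor. For $v\notin R$ and $j\in\cG_v$, the first anchor of $T_j$ has weight at most $r_v$. Either it is the head, or the head has weight less than $r_v/2$. This gives (A2).
\end{proof}

\subsection{Closing the Surplus Anchors}

\begin{lemma}\label{lem:close}
For this anchoring, the output of Theorem~\ref{thm:round} can be turned in polynomial time into a solution with at most $k$ centers and expected cost $O(tW+B)$.
\end{lemma}

\begin{proof}
Assume $s=|R|-k\ge1$, since otherwise there is nothing to do.

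\smallskip\noindent\emph{Step 1: small candidates.}
A \emph{candidate} is a triple $(j,P,L)$ such that $P\subseteq T_j$ is connected, $L\subseteq L_j\cap P$ is nonempty, and $P$ contains an anchor that precedes all of $L$ in $\prec_j$. Start with the candidates $(j,T_j,L_j)$ for $L_j\neq\emptyset$. Give them weights $z$ by scaling $y$ down until $\sum z|L|=s$.

We split each candidate with $|L|>s$. List $L$ in depth-first order along a spanning tree of $T_j$, and cut the list into consecutive groups with sizes between $s+1$ and $2s+1$. Each group gives a candidate of the same weight $z$. Its set $P$ is the subtree spanning the group, and its set $L$ is the group without its $\prec_j$-first member.

The listed vertices below a tree edge form an interval of the list, so each edge lies in at most two subtrees. Counting their top vertices separately and using $w_j\le B/\eta$ on $T_j$, the subtrees have total weight at most $2w_j(T_j)+|L_j|B/(\eta s)$. After splitting, we have
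\begin{equation}\label{eq:cand}
|L|\le2s,\qquad \sum z|L|\ge s/2,\qquad \sum z\,w_j(P)\le2W+B/\eta.
\end{equation}
Each anchor still occurs in the sets $L$ with total weight at most $2\eta$. The candidates do not depend on the random choices of the rounding.

\smallskip\noindent\emph{Step 2: receivers.}
For a candidate $(j,P,L)$, let $a$ be the $\prec_j$-first vertex of $P$. Its \emph{receiver} $g$ is the $\prec_j$-first element of $(P\cap R)\cup\{f(a)\}$. Then $g$ precedes all of $L$, and $S_g$ meets $P$. So we can add $P$ and any of the clusters $S_u$, $u\in L$, to $S_g$ and keep it connected. This increases the cost by at most
\[
\kappa=\sum_{b\in P}d(b,g)+\sum_{u\in L}|S_u|\,d(u,g).
\]
We have $w_j(g)\le w_j(f(a))\le w_j(a)+p(a,f(a))$. By Theorem~\ref{thm:round} and the choice of $a$, the first sum has expectation $O(w_j(P))$. For the second sum, use $d(u,g)\le2w_j(u)$ and $\sum_{j\in\cU_u}y_jw_j(u)\le2r_u$. Its $z$-weighted total is at most $4\sum_u|S_u|r_u\le4\Psi$. By \eqref{eq:cand}, the quantity $\Phi=\sum z\kappa$ satisfies $\E[\Phi]=O(tW+B)$.

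\smallskip\noindent\emph{Step 3: greedy merging.}
Choose $R'\subseteq R$ so that
\[
\sum_{\text{candidates with }g\notin R'}z\,|L\cap R'|\ \ge\ s/8.
\]
A uniformly random subset achieves this in expectation, so conditional expectations find such a set. We use only candidates with $g\notin R'$ and close only anchors in $R'$. Thus a cluster that receives vertices is never moved.

While fewer than $s$ anchors are closed, they contribute at most $2\eta s=s/16$ to the displayed sum. So some candidate has $m\ge1$ open anchors in $L\cap R'$ and $\kappa\le16\Phi m/s$. Merge $P$ and those $m$ clusters into $S_g$, and close their anchors. Stop once at least $s$ anchors are closed. By \eqref{eq:cand}, fewer than $3s$ are closed in total, so the final cost is at most $\Psi+48\Phi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Apply Lemma~\ref{lem:solve}, Lemma~\ref{lem:anchors}, Theorem~\ref{thm:round} and Lemma~\ref{lem:close} in turn. The result has at most $k$ centers and expected cost $O(tW+B)=O(\rho t)\,\OPT$. Substitute $\rho$ and $t$ as in the proof of Theorem~\ref{thm:assign}.
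\end{proof}

\section{Hardness of Approximation}

This section proves Theorem~\ref{thm:hard}. Its auxiliary notation is independent of the previous sections.

\subsection{A Family of Partitions}

We start from the following form of set cover hardness, derived in Appendix~\ref{app:part}.

\begin{lemma}\label{lem:part}
Given an integer $t\ge2$ and a Boolean formula of size $N$, we can construct an integer $D$, a set $\cS$ of size $N^{O(\log t)}$, and $q=2^{O(t)}$ partitions $\cP_1,\dots,\cP_q$ of $\cS$ into blocks of size $D$. The construction takes time $N^{O(\log t)}2^{\mathrm{poly}(t)}$ and has these properties.
\begin{itemize}
\item If the formula is satisfiable, some map $\chi:\cS\to\mathbb Z_D$ is bijective on every block.
\item Otherwise, for every $F\subseteq\cS$ with $|F|\le t|\cS|/D$, there are at least $|\cS|/(8D)$ pairs $(j,B)$ with $B\in\cP_j$ and $B\cap F=\emptyset$.
\end{itemize}
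\end{lemma}

\subsection{The Instance}

Put $L=512q^2t$, $\lambda_\ell=(4q)^{L+1-\ell}$ and $M=|\cS|^L\lambda_1/D$. Let $\varepsilon_i=Z^{-2(i+1)}$ for $-1\le i\le L+1$, where $Z$ is a large integer fixed below. A \emph{label} is a word over $\cS$ of length at most $L$. We use five kinds of objects.
\begin{itemize}
\item A \emph{connector} is one vertex with the empty label.
\item A \emph{pin} is a pendant path of $Z/\varepsilon_L$ vertices, which share one label or are all unlabeled.
\item A \emph{toll} is one unlabeled vertex with an unlabeled pin attached. We count the toll as a member of that pin.
\item A \emph{$\sigma$-target} is a pendant path of $Z/\varepsilon_{|\sigma|-1}$ vertices labeled $\sigma$.
\item A \emph{$\sigma$-gate} is a path of $Z/\varepsilon_{|\sigma|-1}$ vertices labeled $\sigma$, with a pin labeled $\sigma$ attached to an inner vertex.
\end{itemize}

\subparagraph*{The graph.}
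A \emph{network} has a start pole and an end pole. The poles of a gate or of a path of connectors are its ends, and a toll serves as both of its own poles. Series composition joins the end pole of one network to the start pole of the next by an edge. Parallel composition of two networks adds two connectors as the new poles, one adjacent to both start poles and one to both end poles. We compose more networks two at a time.

Let $H_{L+1}$ be a toll in series between two gates with the empty label. For $\ell=L,\dots,1$, build $H_\ell$ as follows, using fresh copies each time.
\begin{enumerate}
\item For $S\in\cS$, the \emph{bank} of $S$ consists of the $(S,\sigma)$-gates, for all $\sigma\in\cS^{L-\ell}$, in parallel.
\item The \emph{branch} of $S$ is the bank of $S$ in series between two copies of $H_{\ell+1}$.
\item A \emph{comb} is a path of connectors, one for each $\sigma\in\cS^{L-\ell}$, with a $\sigma$-target attached to the connector of $\sigma$.
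\item The network of a block $B$ is a comb in series between two copies of the parallel composition of the branches of all $S\in B$.
\item The network of $\cP_j$ consists of the networks of its blocks in parallel. Finally, $H_\ell$ consists of the networks of $\cP_1,\dots,\cP_q$ in series.
\end{enumerate}
The graph $G$ is a \emph{source path} of $|\cS|^L$ connectors in series with $H_1$. Each connector of the source path carries one pin, and these pins have all the labels in $\cS^L$.

The graph is series-parallel with pendant paths, so it has treewidth at most two. Its maximum degree is three. The number of objects does not depend on $Z$, and we let $Z$ be this number plus $tM$.

\subparagraph*{The metric and the centers.}
Distinct vertices of the same pin have distance $\varepsilon_{L+1}$. Any other two vertices have distance $1$ if one of them is unlabeled. Otherwise their distance is $\varepsilon_i$, where $i$ is the length of the longest common suffix of their labels. This is an ultrametric.

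Let $V_\sigma$ be the set of vertices whose label ends in $\sigma$. A $\sigma$-gate or $\sigma$-target costs at most $1/Z$ in a cluster centered in $V_\sigma$. Covering it with clusters centered outside $V_\sigma$ costs at least $Z$.

Let $k$ be the number of pins. In the assignment version, prescribe one center in each pin.

\subparagraph*{Routes.}
Each word $z=(S,\sigma)\in\cS^{L-\ell+1}$ defines a path between the poles of $H_\ell$, called its \emph{route}. In every partition it takes the block containing $S$, both branches of $S$, and their $z$-gates. In each copy of $H_{\ell+1}$ on the way, it follows the route of $\sigma$. In $H_{L+1}$ the route of the empty word is the unique path between the poles. By induction, each route of $H_\ell$ has $\lambda_\ell$ tolls, and each toll or gate of $H_\ell$ lies on exactly one route.

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{lemma}\label{lem:yes}
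If the formula is satisfiable, the prescribed centers admit a solution of cost at most $3M$.
\end{lemma}

\begin{proof}
Give each center its pin, together with the gate to which the pin is attached, if there is one. Select the words $z\in\cS^L$ with $\sum_i\chi(z_i)=0$ in $\mathbb Z_D$. There are $|\cS|^L/D$ of them. For each selected $z$, add the source path and the route of $z$ to the cluster of the source pin labeled $z$. Also add the targets along this route whose labels are suffixes of $z$.

Consider a $\sigma$-target in the network of a block $B$, inside a copy of $H_\ell$. The routes that pass its comb and end in $\sigma$ have a prefix $z_1,\dots,z_{\ell-1}$ determined by the copy, and an arbitrary $z_\ell\in B$. Exactly one of them is selected. So every target is covered exactly once.

Each maximal connected set of connectors is adjacent to a gate, and we add it to the cluster of that gate's pin. Now all vertices are covered. The tolls on selected routes cost $M$. A connector lies in at most $k\le Z$ clusters and pays $Z^{-2}$ in each. Apart from the tolls just counted, every pin, gate or target costs at most $2/Z$. The total is at most $M+2\le3M$.
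\end{proof}

\begin{lemma}\label{lem:no}
If the formula is unsatisfiable, every solution with at most $k$ centers costs more than $tM/2$.
\end{lemma}

\begin{proof}
Suppose a solution costs at most $tM/2<Z$. Every pin must contain a center, so there are no other centers. A cluster that traverses a $\sigma$-gate has its center in $V_\sigma$. Each $\sigma$-target meets a cluster centered in $V_\sigma$.

Let $H$ be a copy of $H_\ell$ and let $z\in\cS^{L-\ell+1}$. Call $(H,z)$ \emph{crossed} if a cluster centered in $V_z$ contains a path inside $H$ between its poles. The gates force this path to be the route of $z$. Let $T_\ell$ be the set of tolls on the routes of crossed pairs at level $\ell$. Then $T_1\subseteq\dots\subseteq T_{L+1}$. Each of these tolls pays $1$, so
\begin{equation}\label{eq:tolls}
|T_{L+1}|\le tM/2.
\end{equation}

Fix $\ell\le L-1$. For a copy $H$ of $H_\ell$ and a word $\sigma\in\cS^{L-\ell}$, put
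\[
F(H,\sigma)=\{S\in\cS:(H,(S,\sigma))\text{ is crossed}\}.
\]
The graph has $DM$ tolls, so there are $DM/(|\cS|\lambda_\ell)$ pairs $(H,\sigma)$. By \eqref{eq:tolls}, the average size of $F(H,\sigma)$ is at most $t|\cS|/(2D)$. Hence at least half of these sets have size at most $t|\cS|/D$. By Lemma~\ref{lem:part}, each of those misses at least $|\cS|/(8D)$ blocks.

Let $B\in\cP_j$ be missed by $F(H,\sigma)$, and consider the $\sigma$-target on its comb in $H$. Some cluster contains a simple path from this target to a center in $V_\sigma$. The path leaves the comb and enters a copy $H'$ of $H_{\ell+1}$ in the branch of some $S\in B$. Inside $H'$ it enters a copy $H''$ of $H_{\ell+2}$ in the branch of some $S'$.

All labels in $H''$ are shorter than $\sigma$, so the path does not end there. It passes through $H''$ and enters a gate in the bank of $S'$. It either traverses this gate or ends in its pin. The label of the gate has length $|\sigma|$, so in both cases it equals $\sigma$. Thus $\sigma=(S',\sigma')$ for some $\sigma'$, and $(H'',\sigma')$ is crossed.

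The $\lambda_{\ell+2}$ tolls of this pair lie on the route of $(S,\sigma)$ in $H$. They are not in $T_\ell$, because $S\notin F(H,\sigma)$. Different choices of $(H,\sigma,j,B)$ give disjoint sets of tolls. Therefore
\[
|T_{\ell+2}|-|T_\ell|\ \ge\ \frac{DM}{2|\cS|\lambda_\ell}\cdot\frac{|\cS|}{8D}\cdot\lambda_{\ell+2}\ =\ \frac{M}{256q^2}.
\]
Summing over $\ell=1,3,\dots,L-1$ gives $|T_{L+1}|\ge tM$, which contradicts~\eqref{eq:tolls}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Lemmas~\ref{lem:yes} and~\ref{lem:no} give a gap of $t/6$ for both versions. We have $Z\le(q|\cS|)^{O(L)}$ and $n\le Z^{O(L)}$, so the size and construction time are $N^{2^{O(t)}}$. For constant $t$ this is polynomial. For $t=\lceil\log\log N\rceil$ it is quasi-polynomial, and then $\log\log n=O(t)$.
\end{proof}

\section{Conclusion and Open Problems}

Under the assumption of Theorem~\ref{thm:hard}, overlapping connected $k$-median has approximability $\Theta(\log\log k)$ on planar graphs. The same holds on every class that excludes a topological minor and contains the graphs of treewidth two and maximum degree three. On these classes, choosing the centers does not change the order of the ratio.

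Several questions remain. Theorem~\ref{thm:hard} says nothing about trees or outerplanar graphs, where a constant ratio may be possible. We have not optimized the dependence on $h$, and it would be interesting to make it additive to $\log\log k$. Our rounding also uses randomness in both the hierarchy and the sample, and we leave a deterministic version open.

\begin{thebibliography}{99}\small
\bibitem{aes} B.~Aronov, E.~Ezra, M.~Sharir. Small-size $\varepsilon$-nets for axis-parallel rectangles and boxes. \emph{SIAM J. Comput.}, 2010.
\bibitem{bt} B.~Bollob\'as, A.~Thomason. Proof of a conjecture of Mader, Erd\H{o}s and Hajnal on topological complete subgraphs. \emph{European J. Combin.}, 1998.
\bibitem{blm} J.~Byrka, M.~Lewandowski, C.~Moldenhauer. Approximation algorithms for node-weighted prize-collecting Steiner tree problems on planar graphs. \emph{SWAT}, 2016.
\bibitem{cgts} M.~Charikar, S.~Guha, \'E.~Tardos, D.~Shmoys. A constant-factor approximation algorithm for the $k$-median problem. \emph{STOC}, 1999.
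\bibitem{crv} K.~Chatterjee, R.~Rezvan, A.~Vakilian. A configuration-LP framework for connected $k$-median clustering. \emph{APPROX}, 2026. arXiv:2608.28081.
\bibitem{cgns} J.~Chuzhoy, A.~Gupta, J.~Naor, A.~Sinha. On the approximability of some network design problems. \emph{ACM Trans. Algorithms}, 2008.
\bibitem{ckn} J.~Chuzhoy, D.~Kim, R.~Nimavat. Almost polynomial hardness of node-disjoint paths in grids. \emph{STOC}, 2018. arXiv:1711.01980.
\bibitem{dhk} E.~Demaine, M.~Hajiaghayi, P.~Klein. Node-weighted Steiner tree and group Steiner tree in planar graphs. \emph{ICALP}, 2009.
\bibitem{drexler} L.~Drexler, J.~Eube, K.~Luo, D.~Reineccius, H.~R\"oglin, M.~Schmidt, J.~Wargalla. Connected $k$-center and $k$-diameter clustering. \emph{Algorithmica}, 2024.
\bibitem{eube} J.~Eube, K.~Luo, D.~Reineccius, H.~R\"oglin, M.~Schmidt. Connected $k$-median with disjoint and non-disjoint clusters. \emph{ESA}, 2025. arXiv:2507.02774.
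\bibitem{er} J.~Eube, H.~R\"oglin. New algorithms and hardness results for connected clustering. \emph{ESA}, 2026. arXiv:2511.19085.
\bibitem{frt} J.~Fakcharoenphol, S.~Rao, K.~Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem{fhks} U.~Feige, M.~Halld\'orsson, G.~Kortsarz, A.~Srinivasan. Approximating the domatic number. \emph{SIAM J. Comput.} 32(1), 2002.
\bibitem{ge} R.~Ge, M.~Ester, B.~Gao, Z.~Hu, B.~Bhattacharya, B.~Ben-Moshe. Joint cluster analysis of attribute data and relationship data: the connected $k$-center problem, algorithms and applications. \emph{ACM Trans. Knowl. Discov. Data}, 2008.
\bibitem{gw} M.~Goemans, D.~Williamson. A general approximation technique for constrained forest problems. \emph{SIAM J. Comput.}, 1995.
\bibitem{ks} J.~Koml\'os, E.~Szemer\'edi. Topological cliques in graphs II. \emph{Combin. Probab. Comput.}, 1996.
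\bibitem{kss} J.~K\"onemann, S.~Sadeghian, L.~Sanit\`a. An LMP $O(\log n)$-approximation algorithm for node weighted prize collecting Steiner tree. \emph{FOCS}, 2013.
\bibitem{klly} J.~Koutsoutis, J.~Lerner, R.~Levin, J.~Yu. Stochastic gradient meets randomized rounding: new algorithms for node-weighted Steiner problems. arXiv:2608.06807, 2026.
\bibitem{ly} C.~Lund, M.~Yannakakis. On the hardness of approximating minimization problems. \emph{J. ACM}, 1994.
\bibitem{raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 1998.
\bibitem{validi} H.~Validi, A.~Buchanan, E.~Lykhovyd. Imposing contiguity constraints in political districting models. \emph{Oper. Res.}, 2022.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}

\begin{proof}
By~\cite{bt,ks}, there is $\kappa=O(h^2)$ such that a simple graph on $m$ vertices with no subdivision of $K_h$ has at most $\kappa m$ edges. This applies to every simple topological minor of $G$.

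Fix some regions and $m$ hubs. In each region take a rooted spanning tree. For each contact of the region, put a token on one neighbor of the hub in the region. Repeatedly cut off a lowest rooted subtree that holds at least $h$ tokens, and call it a \emph{part}. Fewer than $h$ tokens remain per region. The parts are disjoint, and the tokens in one part belong to distinct hubs.

Go through the parts and give each a pair of its hubs that no earlier part has received. Such a pair exists, since otherwise $h$ hubs would be pairwise joined through distinct earlier parts, forming a subdivision of $K_h$. The chosen pairs are the edges of a topological minor on the hubs. So there are at most $\kappa m$ parts.

In a part with $s$ tokens, each child subtree of the top vertex has fewer than $h$ tokens. Hence the top vertex has internally disjoint paths to at least $s/h$ distinct hubs. All these paths together form a subdivision of a simple graph on at most $(\kappa+1)m$ vertices. The parts therefore hold at most $h\kappa(\kappa+1)m=O(h^5)m$ tokens.
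\end{proof}

\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

\begin{proof}
Attach to each vertex $v$ a pendant copy $v'$ of weight zero. The copy has a bill $b_v$, initially zero, and is \emph{alive} while $b_v<\alpha(v)$. At the start, $c$ and all copies are bought. Moats are the components induced by the bought vertices. A moat is \emph{active} if it contains an alive copy and does not contain $c$.

Each active moat raises the load of every adjacent vertex at rate one, and raises the bill of one of its alive copies at rate one. Here the loads from different moats add up. A vertex is bought when its load reaches its weight. Growth ends when no moat is active.

Next, examine the purchases made during growth in reverse order. Delete a vertex unless this would disconnect from $c$ a copy that is currently connected to $c$ and was alive at that purchase. Return the set $T$ of original vertices in the component of $c$.

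Let $T'\ni c$ be connected. While a moat bills the copy of some $v\in T'$, it loads a vertex of $T'$. Hence
\begin{equation}\label{eq:bills}
\sum_vb_v\le w(T')+\alpha(V\setminus T').
\end{equation}
A copy that is alive at the end of growth is connected to $c$ and stays connected. So $b_v=\alpha(v)$ for all $v\notin T$.

Fix a time $\theta$ at which no event occurs. Let $H$ be the graph induced by the undeleted bought vertices once all purchases later than $\theta$ have been examined. Contract in $H$ the moats of time $\theta$, and let $\cM$ be the set of active ones that are connected to $c$ in $H$. Their alive copies were alive at all earlier purchases, so these copies stay connected to $c$. Thus $\sum_{v\in T}b_v$ grows at rate at least $|\cM|$ at time $\theta$.

Let $Y$ be the set of vertices of $T$ whose load is growing at time $\theta$. All active moats adjacent to $Y$ are in $\cM$. Each vertex of $Y$ survived its examination because it separated from $c$ a copy alive at its purchase, and that copy stays connected to $c$. So in $H$ the vertex separates some moat of $\cM$ from the moat of $c$. Lemma~\ref{lem:count}, with all $H_i=H$ and $Z=\cM$, gives $|Y|\le6|\cM|$.

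A moat that is a single copy has one contact. The original vertices of any other moat form a region. By sparsity, the total load on $T$ grows at rate at most $\beta|\cM|+\gamma|Y|\le\rho|\cM|$, where $\rho=\beta+6\gamma$. Integrating gives $w(T)\le\rho\sum_{v\in T}b_v$. With \eqref{eq:bills}, we obtain
\[
w(T)/\rho+\alpha(V\setminus T)\le w(T')+\alpha(V\setminus T'),
\]
which is the required inequality.
\end{proof}

\section{Proof of Lemma~\ref{lem:frt}}\label{app:frt}

\begin{proof}
We repeat the argument of~\cite{frt} with a set in place of a pair. Choose a uniformly random order of $R$ and an independent uniform $\xi\in[1,2)$. At level $i\in\mathbb Z$, map each point to the first point within distance $\xi2^i$ of it. A cell of level $i$ is a maximal set of points whose images agree at all levels $i'\ge i$. Its diameter is at most $2^{i+2}$. Only polynomially many levels are nontrivial.

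If $i$ is the highest level whose map is not constant on $A$, then $\diam[A]\le2^{i+3}$. Sort the points by their distances $d_1\le d_2\le\cdots$ from $A$. Suppose the map at level $i$ is not constant on $A$, and let point $j$ be the first in the random order with $d_j\le\xi2^i$. Then $\xi2^i\in[d_j,d_j+\diam A]$, and $j$ comes before $1,\dots,j-1$. Therefore
\[
\E[\diam[A]]\le\sum_{j=1}^{|R|}\frac1j\sum_i2^{i+3}\Pr\bigl[\xi2^i\in[d_j,d_j+\diam A]\bigr]
=8\,\diam A\sum_{j=1}^{|R|}\frac1j.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:part}}\label{app:part}

\begin{proof}
We use two published results. First, for some constant $\varepsilon_0>0$, a polynomial-time reduction maps formulas to $5$-regular graphs as follows~\cite[Proposition~15]{fhks}. A satisfiable formula gives a $3$-colorable graph. An unsatisfiable one gives a graph in which every $3$-coloring leaves at least an $\varepsilon_0$ fraction of the edges monochromatic. Second, if a two-prover game has answer sets of constant size and value at most a constant below one, its $u$-fold parallel repetition has value $2^{-\Omega(u)}$~\cite{raz}.

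Let $E_0$ be the edge set of the $5$-regular graph. Our verifier picks a uniform vertex and two independent uniform edges at it, and sends one edge to each prover. Each prover returns one of the six proper colorings of its edge. The verifier accepts if the answers agree on all common endpoints.

Fix strategies for the provers. If all $25$ pairs of edges at a vertex are accepted, then all answers give that vertex the same color. An edge between two such vertices is properly colored. So in the unsatisfiable case at least an $\varepsilon_0/2$ fraction of the vertices have a rejected pair, and the value is at most $1-\varepsilon_0/50$. Choose $u=O(\log t)$ so that the repeated game then has value at most $1/(64t^2)$.

The \emph{tests} of the repeated game are the edges of a $10^u$-regular bipartite multigraph on two copies of $E_0^u$. Decompose it into perfect matchings. Let $D=6^u$, and let $\cS$ be the set of triples (prover, question, answer). Thus $|\cS|=2D|E_0|^u$. For a given test, the \emph{trace} of an answer is its restriction to the common endpoints, encoded in $\{1,\dots,9\}^u$.

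Let $\mathcal F$ be a family of functions $\{1,\dots,9\}^u\to\{0,1\}$ that realizes every pattern on every set of at most $4t$ points. A random function realizes a given pattern with probability at least $2^{-4t}$. So greedy selection finds such a family of size $2^{O(t)}$ in time $2^{\mathrm{poly}(t)}$.

Following~\cite{ly}, we define a block for each test, each $\varphi\in\mathcal F$ and each bit $b$. It contains the answers to the first question whose trace has $\varphi$-value $b$, and the answers to the second question whose trace has $\varphi$-value $1-b$. Each trace occurs equally often on the two sides, so the block has $D$ elements. For a fixed matching and a fixed $\varphi$, the blocks partition $\cS$. This gives $q=10^u|\mathcal F|=2^{O(t)}$ partitions.

Suppose the graph has a proper $3$-coloring. As in~\cite{ckn}, permuting its colors separately in each coordinate gives $D$ perfect strategies, and each answer occurs in exactly one of them. Let $\chi$ be the index of that strategy. On any test, the two answers of a perfect strategy have the same trace, so each block of the test contains exactly one of them. Hence $\chi$ is bijective on blocks.

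Now suppose the formula is unsatisfiable and $|F|\le t|\cS|/D$. On average, the two questions of a test have at most $2t$ answers in $F$ together. So at least half of the tests have at most $4t$. If such a test has an accepted pair of answers in $F$, then provers who answer with random members of $F$ win it with probability at least $1/(16t^2)$. By the bound on the value, this applies to at most a quarter of all tests.

Hence at least a quarter of the tests have at most $4t$ answers in $F$ and no common trace between the two sides. For each of them, some $\varphi\in\mathcal F$ equals $1$ on the first prover's traces and $0$ on the second prover's. The block with $b=0$ then misses $F$. This gives at least $|E_0|^u/4=|\cS|/(8D)$ missed blocks.
\end{proof}

\end{document}
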